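# Learning Bounded-Width Decomposable Models for Prediction from Logarithmically Many Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief network learned for prediction should answer queries about a few variables accurately and cheaply. For binary trees with symmetric interactions, such a network can be learned efficiently from a number of cases logarithmic in the number $n$ of variables.

We obtain a guarantee of this kind for every fixed treewidth $w$ and every fixed alphabet. Nothing is assumed about faithfulness, positivity, degree or strength of dependence, so pseudo-independent models are included. From $O(\varepsilon^{-2}\log n)$ cases, a polynomial-time algorithm returns a junction tree of width $w$, which may contain hidden variables. If the data come from a model of width $w$, every marginal on $k$ variables has error $O(k^2\varepsilon)$, for all $k$ at once. For arbitrary data and $k\ge 3w+2$, the error is $O(k^2)$ times the sum of $\varepsilon$ and the best error attainable at width $w$ without hidden variables. The constants and the degree of the polynomial grow rapidly with $w$.

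For fixed $k$ and accuracy, the hidden variables can be removed at a width independent of $n$. In contrast, for fixed $k\ge2$ and a fixed small error, approximating an arbitrary distribution takes width $\Theta(\log\log n)$ in the worst case.

**Keywords:** learning, belief networks, pseudo-independence, treewidth, prediction.

## 1 Introduction

Decomposable Markov networks (DMNs) support exact inference at a cost governed by their largest clique. Xiang, Hu, Cercone and Hamilton [14] evaluated learned DMNs by predicting one variable of a social survey from six others. A network containing a pseudo-independent (PI) submodel matched the hit count of the full joint table in a small fraction of its inference time. In a PI submodel, variables are dependent as a group although smaller subsets look independent, which defeats single-link search [15].

That experiment raises a general question. Suppose some DMN with small cliques predicts well. Can a comparably accurate and comparably cheap model be found efficiently, from few cases, whatever PI submodels the domain contains?

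Most theory addresses a different goal, approximation of the whole joint distribution. This covers the Chow–Liu algorithm [9, 5] and the bounded-treewidth learners of Narasimhan and Bilmes [12] and of Chechetka and Guestrin [8]. It needs a number of cases at least linear in $n$. Results on exact structure recovery use faithfulness and an independence oracle [11].

Bresler and Karzand [7] formalized learning for prediction. They treated tree Ising models without external fields, with a sample size that depends on the strength of the interactions. Boix-Adserà, Bresler and Koehler [6] removed this dependence. Their algorithm uses $O(\varepsilon^{-2}\log n)$ cases and tolerates misspecification. It relies on the fact that correlations in these models multiply along paths and hence define a tree metric. To our knowledge, no comparable guarantee was known at treewidth two or more, or for trees over general alphabets.

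We give one for every fixed width and alphabet (Theorem 13). The sample size has the order needed just to estimate the marginals of $n$ independent variables. Unlike the algorithm of [6], ours may introduce hidden variables. They are unnecessary when the graph is given (Corollary 14), and they can be exchanged for extra width when the query size and accuracy are fixed (Theorem 16).

The main difficulty is that small errors in adjacent cliques can add up along a long path. We show that they are controlled by checking each separator against a bounded number of its ancestors, which we call *landmarks*. The number of landmarks does not depend on the length of the path or on the accuracy. A dynamic program can therefore choose structure and parameters together.

Section 2 gives background. Section 3 shows how to find separators in the presence of PI submodels, and Section 4 introduces landmarks. The algorithm is presented in Section 5 and analyzed in Section 6. Section 7 treats networks without hidden variables.

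## 2 Overview of decomposable models and prediction error

Let $N$ be a set of $n\ge2$ variables with values in $\{0,\dots,q-1\}$, where $q\ge2$. Fix $w\ge1$ and put $m=q^w$. Constants in $O(\cdot)$ depend only on $q$ and $w$ unless stated otherwise. We write $\|\cdot\|$ for the $\ell_1$ norm and $\|\cdot\|_\infty$ for the maximum norm. Conditional distributions given events of probability zero are fixed arbitrarily.

**Definition 1 (Junction tree model)** *A junction tree model of width at most $w$ is a rooted tree in which each node $t$ introduces one new variable $v_t$ and has a separator $S_t$ of at most $w$ variables. The bag of $t$ is $B_t=S_t\cup\{v_t\}$. The root has an empty separator, and every other separator lies in the bag of the parent. The distribution is a product $\prod_tK_t(v_t\mid S_t)$ of conditional tables.*

If the variables introduced are exactly those of $N$, we call the model a *DMN over $N$*. Every distribution that factorizes over a chordal graph with cliques of size at most $w+1$ has this form, as one sees by reversing a perfect elimination ordering. Any additional variables are *hidden* and are summed out.

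Let $D_t$ be the set of variables introduced in the subtree at $t$. Given $S_t$, the set $D_t$ is independent of the remaining variables.

**Definition 2 (Prediction error)** *For distributions $P,Q$ over $N$, let*
$$d_k(P,Q)=\max_{|I|\le k}\|P_I-Q_I\|,$$
*where $P_I$ and $Q_I$ are the marginals on $I$.*

Up to a factor of two, this is the local total variation distance of [7]. Suppose $Q$ is used to predict one variable from $k-1$ others by its most probable value. Its hit rate is then within $d_k(P,Q)$ of the best possible, since each of the two hit rates changes by at most $d_k(P,Q)/2$ between $P$ and $Q$.

We measure conditional dependence by
$$\operatorname{dep}_P(I,J\mid S)=\|P(I,J,S)-P(I\mid S)P(J,S)\|.$$
The same notation applies to arbitrary finite random variables. Lemma 3 records its stability.

**Lemma 3** *If $\|P-P'\|\le\beta$, then*
$$\sum_yP(y)\,\|P(\cdot\mid y)-P'(\cdot\mid y)\|\le2\beta,\qquad |\operatorname{dep}_P-\operatorname{dep}_{P'}|\le4\beta.$$

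*Proof.* The first sum equals $\|P-P(y)P'(\cdot\mid y)\|$, which is at most $\beta+\|P(y)-P'(y)\|$. Hence $P(I\mid S)P(J,S)$ changes by at most $3\beta$ when $P$ is replaced by $P'$. The term $P(I,J,S)$ changes by at most $\beta$. ∎

## 3 Which sets separate?

Let $\hat P$ be the empirical distribution, and let $\eta>0$ be a tolerance. Put $\ell=3w+2$. The algorithm only consults marginals of $\hat P$ on at most $\ell$ variables.

Pairwise tests would miss PI submodels. Following [12, 8], we therefore build a partition from tests on groups.

**Definition 4 (Tied sets and parts)** *Let $|S|\le w$. A set $U\subseteq N\setminus S$ with $2\le|U|\le2w+2$ is tied given $S$ if $\operatorname{dep}_{\hat P}(U_1,U_2\mid S)>4\eta$ for every partition of $U$ into two nonempty sets. The parts for $S$ are the connected components of the hypergraph of tied sets on $N\setminus S$.*

Lemma 5 says that parts respect all true separations and are approximately separated themselves.

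**Lemma 5**

1. *Suppose $d_\ell(\hat P,P^*)\le\eta$. If $D\subseteq N\setminus S$ is independent of $N\setminus(D\cup S)$ given $S$ under $P^*$, then $D$ is a union of parts for $S$.*
2. *If $C$ is a part for $S$ and $U\subseteq N\setminus S$ has at most $2w+2$ elements, then $\operatorname{dep}_{\hat P}(U\cap C,U\setminus C\mid S)=O(\eta)$.*

*Proof.* (1) By Lemma 3, no set that meets both $D$ and its complement is tied.

(2) Split $U$ repeatedly along partitions of dependence at most $4\eta$, until every piece is tied or a singleton. At most $2w+1$ splits occur. Thus $\hat P(U,S)$ is within $4(2w+1)\eta$ of a distribution under which the pieces are independent given $S$. Each piece lies inside $C$ or outside it. Apply Lemma 3. ∎

For an arbitrary distribution, tests on small groups say nothing about larger PI submodels. Lemma 6 shows that they do for a distribution of bounded width, even when $S$ is not one of its separators.

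**Lemma 6** *Let $P^*$ be a DMN over $N$ of width at most $w$, and let $\bar\eta\ge\max\{\eta,d_\ell(\hat P,P^*)\}$. Let $C$ be a part for $S$. For all $I\subseteq C$ and $J\subseteq N\setminus C$,*
$$\operatorname{dep}_{P^*}(I,J\mid S)=O\big((|I|+|J|)\,\bar\eta\big).$$

*Proof.* We may assume that $J$ is disjoint from $S$. In the tree of $P^*$, mark the nodes that introduce variables of $I\cup J$, and close the marked set under lowest common ancestors. At most $2(|I|+|J|)$ nodes are marked. List them with ancestors first.

For the $j$th marked node, let $F_j$ be the bag of its nearest marked proper ancestor, with $S$ removed. For the first node, let $F_1=\emptyset$. Let $R_j$ be the node's own bag, with $F_j\cup S$ removed.

Conditioning on $S$ preserves the factorization over the bags. The path from a marked node to any earlier one passes through its nearest marked ancestor. Hence the marginal of $P^*$ on $S$ and the marked bags is
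$$P^*(S)\prod_jP^*(R_j\mid F_j,S).$$

We have $|F_j\cup R_j|\le2w+2$. By Lemmas 5(2) and 3, the $j$th factor is within $O(\bar\eta)$, on average under $P^*$, of
$$P^*(R_j\cap C\mid F_j\cap C,S)\;P^*(R_j\setminus C\mid F_j\setminus C,S).$$
Replace the factors one at a time, starting with the last. Each replacement changes the distribution by $O(\bar\eta)$. After all replacements, the variables in $C$ are independent of the others given $S$. Lemma 3 completes the proof. ∎

## 4 How do errors accumulate?

Fitting each clique to the data is not enough, even on the correct graph. Let all variables equal one uniform sign, which is a DMN on a path. Flip each variable independently with probability $\beta$. This changes pairwise marginals by $O(\beta)$. Yet the path fitted to the noisy distribution gives its endpoints correlation $(1-2\beta)^{2(n-1)}$, while their actual correlation is $(1-2\beta)^2$.

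Distant pairs of separators must therefore be checked as well. We show that a bounded number of checks per node suffices.

Let $S_0,S_1,\dots,S_t$ be subsets of $N$ of size at most $w$. Let $\hat P_{a,\tau}$ be the joint distribution under $\hat P$ of the configurations of $S_a$ and $S_\tau$. For a function $f$ of the configuration of $S_a$, put
$$(U_{a,\tau}f)(y)=\mathbb E_{\hat P}[f(S_a)\mid S_\tau=y].$$
Then $\|U_{a,\tau}f\|_\infty\le\|f\|_\infty$.

**Definition 7 (Landmark stack)** *Let $\sigma_0=(0)$. Given $\sigma_{\tau-1}=(a_1,\dots,a_p)$, call position $j$ redundant at time $\tau$ if, for every $\{-1,1\}$-valued function $f$ on the configurations of $S_{a_j}$, there are functions $f_1,\dots,f_{j-1}$ with*
$$\|f_i\|_\infty\le3^{j-i},\qquad \Big\|U_{a_j,\tau}f-\sum_{i<j}U_{a_i,\tau}f_i\Big\|_\infty\le\frac12 .$$
*Let $j$ be the first redundant position, or $p+1$ if there is none. Set $\sigma_\tau=(a_1,\dots,a_{j-1},\tau)$.*

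Redundancy is decided by linear programs of constant size. It depends only on $\hat P$, the sets on the stack and $S_\tau$. The rule is in the spirit of Simon's factorization forests [13] and their online version [10], which concern finite semigroups. We do not use those theorems.

Lemma 8 bounds the height of the stack.

**Lemma 8** *Every stack has at most $m+1$ entries.*

*Proof.* Suppose positions $1,\dots,r$ are not redundant at time $\tau$. For each $i\le r$, choose a function $g_i$ witnessing this, and put $u_i=U_{a_i,\tau}g_i$. Then $\|u_i\|_\infty\le1$. We show by induction that $u_i$ has distance more than $1/2$ from the span of its predecessors.

Otherwise some $z=\sum_{h<i}c_hu_h$ satisfies $\|u_i-z\|_\infty\le1/2$, so $\|z\|_\infty\le3/2$. The induction hypothesis gives
$$|c_{i-1}|\le2\|z\|_\infty,\qquad \|z-c_{i-1}u_{i-1}\|_\infty\le3\|z\|_\infty.$$
Repeating this argument yields $|c_h|\le3^{i-h}$ for all $h<i$. The functions $f_h=c_hg_h$ then contradict the choice of $g_i$.

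Thus $u_1,\dots,u_r$ are linearly independent in a space of dimension at most $m$. ∎

Theorem 9 shows that agreement at the landmarks forces agreement along the whole path. Its bound does not involve $t$.

**Theorem 9** *Let $(Y_0,\dots,Y_t,Z)$ and $(Y'_0,\dots,Y'_t,Z')$ be random vectors. Here $Y_s,Y'_s$ range over configurations of $S_s$, and $Z,Z'$ range over a common finite set. Suppose the laws of $(Y_t,Z)$ and $(Y'_t,Z')$ are within $\gamma$. Suppose also that, for every $1\le\tau\le t$ and $a\in\sigma_{\tau-1}$:*

1. *the laws of $(Y_a,Y_\tau)$ and $(Y'_a,Y'_\tau)$ are each within $\gamma$ of $\hat P_{a,\tau}$;*
2. *$\operatorname{dep}(Z,Y_a\mid Y_\tau)\le\gamma$ and $\operatorname{dep}(Z',Y'_a\mid Y'_\tau)\le\gamma$.*

*Then, for every $s\le t$, the laws of $(Y_s,Z)$ and $(Y'_s,Z')$ are within $30m\,10^{m+1}\gamma$.*

*Proof.* Define seminorms
$$\nu_s(f)=\sum_z\big|\mathbb E[f(Y_s)1_{Z=z}]-\mathbb E[f(Y'_s)1_{Z'=z}]\big|.$$
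Let $|\nu_s|$ be the maximum of $\nu_s(f)$ over $\|f\|_\infty\le1$. By convexity, it is attained at a $\{-1,1\}$-valued function. Put $\beta=6\gamma$. We first show that, for $a\in\sigma_{\tau-1}$,
$$|\nu_a(f)-\nu_\tau(U_{a,\tau}f)|\le\beta\|f\|_\infty. \tag{1}$$

Let $\|f\|_\infty\le1$, $u=U_{a,\tau}f$ and $g(y)=\mathbb E[f(Y_a)\mid Y_\tau=y]$. By condition 2, replacing $f(Y_a)$ by $g(Y_\tau)$ changes the vector $(\mathbb E[f(Y_a)1_{Z=z}])_z$ by at most $\gamma$.

Let $\pi$ be the law of $(Y_a,Y_\tau)$. For each $y$, we have $\sum_x(f(x)-u(y))\hat P_{a,\tau}(x,y)=0$. Hence condition 1 gives
$$\mathbb E|g(Y_\tau)-u(Y_\tau)|=\sum_y\Big|\sum_x(f(x)-u(y))(\pi-\hat P_{a,\tau})(x,y)\Big|\le2\gamma.$$
Replacing $f(Y_a)$ by $u(Y_\tau)$ therefore costs at most $3\gamma$. The same holds for the primed variables, which proves (1).

Every time $a\le t$ enters the stack at some position and stays there until it is removed. Let $E_j$ be the largest $|\nu_a|$ among times entering at a position at most $j$. Consider a time $a$ at position $j$. There are three cases.

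- *It is never removed.* Either $a=t$ or $a\in\sigma_{t-1}$. Since $|\nu_t|\le\gamma$, (1) gives $|\nu_a|\le2\beta$.
- *It is removed at time $\tau$ because an earlier position is redundant.* Then $\tau$ enters at a position less than $j$. By (1), $|\nu_a|\le\beta+E_{j-1}$.
- *It is removed at time $\tau$ because $j$ is the first redundant position.* Then $\tau$ enters at position $j$. For a $\{-1,1\}$-valued $f$, write $U_{a,\tau}f=\sum_{i<j}U_{a_i,\tau}f_i+g$ with $\|g\|_\infty\le1/2$. Apply (1) to $a$ and to each $a_i$. This gives
$$\nu_a(f)\le\beta+\sum_{i<j}3^{j-i}(E_i+\beta)+\frac12E_j.$$

Together the cases give
$$E_j\le2\beta+\sum_{i<j}3^{j-i}(E_i+\beta)+\frac12E_j.$$
With $x_j=E_j+\beta$, it follows that $x_j\le5\beta+2\sum_{i<j}3^{j-i}x_i$. Induction yields $x_j\le5\beta\,10^j$, because $1+\frac67\,10^j\le10^j$.

By Lemma 8, $|\nu_s|\le30\cdot10^{m+1}\gamma$ for every $s$. Summing $\nu_s$ over the indicators of the at most $m$ configurations of $S_s$ proves the theorem. ∎

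## 5 The LANDMARK algorithm

The search follows the separator-and-component scheme of Arnborg, Corneil and Proskurowski [4], which is also used in [12, 8]. In addition, its states record the landmarks and their joint tables with the current separator.

Put $\xi=1/\lceil nqm^2/\eta\rceil$. Write $\lfloor J\rfloor$ for the table $J$ with each entry rounded down to a multiple of $\xi$. A *state* consists of:

- a depth $h<n$;
- a stack of sets $L_1,\dots,L_p$, whose top $S=L_p$ is the current separator;
- a set $C$, which is $N$ at the root and otherwise a part for $S$;
- tables $J_1,\dots,J_p$ with entries that are multiples of $\xi$ in $[0,1]$, where $J_i$ is indexed by pairs of configurations of $L_i$ and $S$.

The root state has $h=0$, $C=N$, the stack $(\emptyset)$, and the table with the single entry $1$.

**Algorithm 1** *solvable(state)*

For each $v\in N\setminus S$ and each conditional table $K(v\mid S)$ whose entries are multiples of $\xi$, do the following.

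1. Put $B=S\cup\{v\}$ and $J_i^+(x,y,z)=J_i(x,y)K(z\mid y)$ for each $i$.
2. Reject $(v,K)$ if the marginal of $J_p^+$ on $B$ is farther than $3\eta$ from $\hat P_B$.
3. For each $u\in C\setminus\{v\}$, search for $S'\subseteq B$ with $|S'|\le w$ that passes the three tests below. Here $C'$ is the part for $S'$ containing $u$, and $J'_i$ is the marginal of $J_i^+$ on $(L_i,S')$.
   - **(a)** We have $h+1<n$, and $C'$ is disjoint from $B,L_1,\dots,L_p$.
   - **(b)** Each $J'_i$ is within $3\eta$ of the joint distribution of $(L_i,S')$ under $\hat P$.
   - **(c)** The child state is solvable. It has depth $h+1$ and set $C'$. Its stack is $(L_1,\dots,L_{j-1},S')$, as prescribed by Definition 7. Its tables are $\lfloor J'_1\rfloor,\dots,\lfloor J'_{j-1}\rfloor,\lfloor J'_0\rfloor$, where $J'_0$ is diagonal and carries the marginal of $J'_p$ on $S'$.
4. If the search succeeds for every $u$, record the choices and return *true*.

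If no pair $(v,K)$ succeeds, return *false*. Each answer is stored and computed only once.

**Algorithm 2** *LANDMARK*

1. Try $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ until the root state is solvable.
2. Unfold the recorded choices into a tree, giving each node $t$ an *assigned set* $A_t\subseteq C_t$. Assign $N$ to the root.
3. At a node with recorded variable $v$, list the recorded children in any order. Assign each member of $A_t\setminus\{v\}$ to the first child whose set $C'$ contains it. Discard children that receive nothing.
4. If $v\in A_t$, the node introduces the observed variable $v$. Otherwise it introduces a new hidden variable that plays the role of $v$ in its subtree. In both cases it uses the recorded table $K$.
5. Return the resulting junction tree model $Q$.

At depth $n-1$, a solvable state has $C\subseteq\{v\}$. Hence every observed variable is introduced exactly once. Assigned sets at the same depth are disjoint and nonempty, so there are at most $n^2$ nodes.

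Hidden variables resolve conflicts in which several branches use the same variable in their separators.

## 6 Models learnable by LANDMARK

Along any path of choices, the tables $K$ define a distribution for the separators on that path. Lemma 10 says that the stored tables track it.

**Lemma 10** *Each table used in steps 2 and 3(b) of Algorithm 1 is within $\eta$ of the corresponding marginal of this distribution.*

*Proof.* Multiplying by $K$, marginalizing and forming a diagonal table do not increase $\ell_1$ errors. Each rounding adds at most $m^2\xi$. There are fewer than $n$ roundings along a path. ∎

Lemma 11 shows that the search succeeds whenever a good model exists.

**Lemma 11** *If a DMN $P^*$ over $N$ of width at most $w$ satisfies $d_\ell(\hat P,P^*)\le\eta$, then the root state is solvable.*

*Proof.* Round each row of each table of $P^*$ to a probability vector whose entries are multiples of $\xi$. The joint distribution changes by at most $nq\xi\le\eta$.

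Follow the tree of $P^*$, maintaining that a state at node $t$ has separator $S_t$ and set $C\subseteq D_t$. Choose $v=v_t$ and its rounded table. Each $u\in C\setminus\{v\}$ belongs to $D_{t'}$ for some child $t'$. Choose $S'=S_{t'}$.

By Lemma 5(1), the part $C'$ containing $u$ lies in $D_{t'}$. It is therefore disjoint from all ancestral bags, and test (a) passes. The tests in steps 2 and 3(b) pass because rounding the model, rounding the stored tables and replacing $P^*$ by $\hat P$ each cost at most $\eta$. Induction from the leaves gives test (c). ∎

The returned tree need not resemble the tree of $P^*$. Lemma 12 shows that its predictions are accurate all the same.

**Lemma 12** *Let $Q$ be returned at tolerance $\eta$. Let $P^*$ be any DMN over $N$ of width at most $w$, and let $\bar\eta\ge\max\{\eta,d_\ell(\hat P,P^*)\}$. Then $d_k(Q,P^*)=O(k^2\bar\eta)$ for every $k\ge1$.*

*Proof.* For a node $s$ of the returned tree, let $Y'_s$ be its separator under $Q$. Let $Y_s$ be the variables of $N$ with the same names, under $P^*$. By step 2 and Lemma 10, the law of each bag under $Q$ is within $O(\bar\eta)$ of the law of the corresponding variables under $P^*$. The same then holds for separators.

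For a nonempty set $I\subseteq A_s$ with $|I|\le k$, define
$$e(s,I)=\sum_yQ(Y'_s=y)\,\big\|Q(I\mid Y'_s=y)-P^*(I\mid Y_s=y)\big\|.$$
This differs by $O(\bar\eta)$ from the distance between the laws of $(Y'_s,I)$ under $Q$ and $(Y_s,I)$ under $P^*$. At the root it equals $\|Q_I-P_I^*\|$.

Let $t$ be the deepest node whose assigned set contains $I$. It is $s$ or a descendant of $s$.

*Moving from $t$ to $s$.* Apply Theorem 9 to the path from the root to $t$. Let $Z$ be the configuration of $I$ under $P^*$. Under $Q$, draw $Z'$ from $P^*(I\mid Y_t=Y'_t)$ using fresh randomness.

The laws of $(Y_t,Z)$ and $(Y'_t,Z')$ are within $O(\bar\eta)$. Condition 1 of the theorem holds with $O(\bar\eta)$ by test (b) and Lemma 10. The primed variables form a Markov chain, so they satisfy condition 2 exactly.

At each nonroot node $\tau$ on the path, we have $I\subseteq C_\tau$. By test (a), the landmarks on the preceding stack are disjoint from $C_\tau$. Lemma 6 therefore gives condition 2 for the unprimed variables with $O(k\bar\eta)$.

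Consequently the laws of $(Y_s,Z)$ and $(Y'_s,Z')$ are within $O(k\bar\eta)$. Under $Q$, both $Z'$ and $I$ are independent of $Y'_s$ given $Y'_t$. Replacing $Z'$ by $I$ thus costs at most $e(t,I)$, and
$$e(s,I)\le e(t,I)+O(k\bar\eta). \tag{2}$$

*Splitting at $t$.* Let $t_1,\dots,t_r$ be the children that receive members of $I$, in the order used by Algorithm 2. Let $I_1,\dots,I_r$ be the subsets they receive. By the choice of $t$, either $t$ introduces a member of $I$ or $r\ge2$.

The set $I_j$ lies in $C_{t_j}$. The sets $B_t,I_{j+1},\dots,I_r$ are disjoint from $C_{t_j}$, by test (a) and the assignment rule. Applying Lemma 6 for $j=1,\dots,r$ gives
$$\Big\|P^*(B_t,I_1,\dots,I_r)-P^*(B_t)\prod_jP^*(I_j\mid S_{t_j})\Big\|=O(rk\bar\eta).$$
Under $Q$, the corresponding factorization is exact. Comparing the factors one at a time, and marginalizing to the separator and $I$, we obtain
$$e(t,I)\le\sum_je(t_j,I_j)+O\big((r+1)k\bar\eta\big). \tag{3}$$

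Apply (2) and (3) recursively, starting at the root. Each application introduces a member of $I$ or splits the current set. There are therefore at most $2k-1$ applications, and their values of $r+1$ sum to at most $4k$. The total error is $O(k^2\bar\eta)$. ∎

Theorem 13 states the resulting learning guarantee.

**Theorem 13** *Fix $q\ge2$ and $w\ge1$, and let $0<\varepsilon<1$. Give LANDMARK $O(\varepsilon^{-2}\log n)$ independent cases from an arbitrary distribution $P$ over $N$. It runs in time $O((n/\varepsilon)^{cq^{3w}})$, where $c$ is an absolute constant. It returns a junction tree model $Q$ of width at most $w$, with at most $n^2$ nodes and possibly with hidden variables.*

*With probability at least $1-1/n$, for every DMN $P^*$ over $N$ of width at most $w$ and every $k\ge1$,*
$$d_k(Q,P^*)=O\big(k^2\,(d_{3w+2}(P,P^*)+\varepsilon)\big).$$
*In particular:*

1. *If $P$ is itself a DMN of width at most $w$, then $d_k(P,Q)=O(k^2\varepsilon)$ for all $k$.*
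2. *For arbitrary $P$ and all $k\ge3w+2$,*
$$d_k(P,Q)=O\Big(k^2\big(\min_{P^*}d_k(P,P^*)+\varepsilon\big)\Big).$$

*Proof.* Hoeffding's inequality and a union bound give $d_\ell(P,\hat P)\le\varepsilon$ with the stated probability. Fix $P^*$ and put $\eta^*=d_\ell(P,P^*)+\varepsilon$. By Lemma 11, the algorithm stops at some $\eta\le2\eta^*$. Apply Lemma 12 with $\bar\eta=2\eta^*$. The two special cases follow by taking $P^*=P$ and by the triangle inequality, respectively.

By Lemma 8, a state contains at most $m+1$ sets of size at most $w$ and at most $(m+1)m^2$ table entries. Each entry has $O(n/\varepsilon)$ possible values. There are at most $n$ choices of $h$, and at most $n+1$ choices of $C$ for each separator. A table $K$ has at most $qm$ entries. All parts are computed by examining sets of at most $\ell$ variables. At most $O(1+\log(1/\varepsilon))$ tolerances are tried. These counts give the time bound. ∎

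In the first case, $O(k^4\alpha^{-2}\log n)$ cases give error $\alpha$ on all sets of $k$ variables. Using the empirical marginals directly can require a number of cases exponential in $k$.

The output can also be shortened. Fewer than $2n$ nodes branch or introduce an observed variable. Summing out the chains between them leaves $O(n)$ cliques of size at most $2w$, so exact inference takes $O(n)$ arithmetic operations.

When the graph is known, no hidden variables are needed.

**Corollary 14** *Suppose a chordal graph on $N$ of width at most $w$ is given. With the same sample size, time bound and success probability, one can compute a DMN $Q$ on that graph such that*
$$d_k(Q,P^*)=O\big(k\,(d_{3w+2}(P,P^*)+\varepsilon)\big)$$
*for every $k$ and every DMN $P^*$ on that graph.*

*Proof.* Restrict Algorithm 1 to a fixed tree for the graph, using $D_t$ as the set $C$ at node $t$. The proof of Lemma 11 still applies, and every node introduces an observed variable. In Lemma 12, all the independences previously supplied by Lemma 6 now hold exactly. This removes one factor of $k$ from (2) and (3). ∎

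## 7 Prediction without hidden variables

We now ask how much width is needed if every variable must be observed. Lemma 15 stores a hidden state in observed variables while rarely changing any one of them. It uses the parity encoding familiar from steganography [3].

**Lemma 15** *Let $H$ have at most $M\ge2$ values, and let $g=\lceil\log_2M\rceil\lceil2k/\alpha\rceil$. Any $g$ observed variables can be randomly modified, using only their values and $H$, so that $H$ is a function of the modified values. Doing this on any number of disjoint groups changes every marginal on at most $k$ observed variables by at most $\alpha$.*

*Proof.* Use one block of $\lceil2k/\alpha\rceil$ variables for each bit of $H$. If the parity of the number of nonzero values in a block differs from the bit, choose a uniform member of the block and switch it between zero and a nonzero value.

Each variable changes with probability at most $\alpha/(2k)$. A set of $k$ variables therefore changes with probability at most $\alpha/2$. ∎

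Theorem 16 applies this to the output of LANDMARK.

**Theorem 16** *Fix $k\ge1$ and $0<\alpha<1$. The model $Q$ of Theorem 13 can be converted, in time polynomial in its size, into a DMN $Q'$ over $N$ without hidden variables. It has width $O(k^2/\alpha^2)$, independent of $n$, and satisfies $d_k(Q,Q')\le\alpha$.*

*Proof.* The bags of $Q$ form a Markov tree with at most $q^{w+1}$ states per node. Attach each observed variable as a leaf to the node that introduces it. Split nodes with more than two children into copies, and sum out nodes with one child. We obtain a binary Markov tree with leaf set $N$.

Let each internal node *own* the rightmost leaf of its left subtree. Let the root also own the rightmost leaf of the whole tree. Each leaf has one owner, and each internal node lies on at most two of the paths from owners to their leaves.

Add the value of each leaf to the states along its path, and delete the leaves. The result is again a Markov tree, since its distribution is a product of factors on nodes and edges. Each node has at most $M=q^{w+3}$ states, and its state determines the variables it owns.

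Take $g$ from Lemma 15. If the tree has fewer than $g$ nodes, use a complete graph. Otherwise, repeatedly cut off a lowest subtree with at least $g$ nodes, and merge any remainder with an adjacent piece. This gives connected regions of between $g$ and $3g$ nodes. Each region owns between $g$ and $3g+1$ variables and has at most $3g+1$ child regions.

In each region, encode the state of its top node in $g$ of its variables. Let $Q'$ be the law of the modified variables. Lemma 15 gives $d_k(Q,Q')\le\alpha$.

Each top state is now a function of observed variables. Hence $Q'$ is the probability of the root state times one factor per region. That factor is the conditional probability, given the region's top state, of its modified variables and the top states of its children. It involves only the variables of that region and its children. These sets form a junction tree and have size $O(g^2)$. Their tables have constant size and can be computed by inference in the Markov tree. ∎

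Thus a distribution of bounded width can be learned for prediction by an ordinary DMN whose width does not grow with $n$. Theorem 17 shows that no such bound holds for arbitrary distributions, although the necessary growth is very slow. Its proof uses sparse approximation by sampling [2] and the high rank of perturbed identity matrices [1].

**Theorem 17** *Fix $q\ge2$, $k\ge2$ and $0<\alpha\le1/20$. Let $W(n)$ be the least width such that every distribution $P$ on $n$ variables has a DMN $Q$ of that width, without hidden variables, with $d_k(P,Q)\le\alpha$. Then $W(n)=\Theta(\log\log n)$, with constants depending on $q,k,\alpha$.*

*Proof.* For the upper bound, draw $M=O((q^k+k\log n)/\alpha^2)$ cases. With positive probability, their empirical distribution is within $\alpha/2$ of $P$ in $d_k$. Let $H$ be a uniform index into these cases.

Apply Lemma 15 with error $\alpha/2$ to encode $H$ in $g=O((k/\alpha)\log M)$ variables. Every other variable is a function of these $g$ variables. The resulting DMN has width at most $g$.

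For the lower bound, place $r^2$ variables on an $r\times r$ grid, where $r=\lfloor\sqrt n\rfloor$. Make any others constant. Let the grid variables take two values, coded as signs, and code any other value as $+1$.

Partition the grid edges into four matchings and choose one uniformly. Give each pair in it a common uniform sign, and give unmatched variables their own uniform signs, all independently. Under this distribution $P$, the expected product of two distinct grid variables is $1/4$ if they are adjacent and $0$ otherwise.

Let $Q$ have width $w'$ and satisfy $d_2(P,Q)\le1/20$. Some bag $B$ of $Q$ separates the remaining grid variables into two sets $A_1,A_2$, each of size at most $2r^2/3$. If $w'=\Omega(r)$, there is nothing to prove. Otherwise, the edge-isoperimetric inequality for the grid gives $\Omega(r)$ edges between $A_1$ and $A_2$.

Since degrees are at most four, we can choose $\rho=\Omega(r)$ of these edges, $(a_i,b_i)$, forming an induced matching. The matrix $(\mathbb E_Q[a_ib_j])_{i,j}$ has diagonal entries at least $1/5$ and other entries of magnitude at most $1/20$. Its rows lie in the unit ball of the maximum norm and are at distance at least $3/20$ from one another.

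Since $A_1$ and $A_2$ are independent given $B$, this matrix has rank at most $q^{w'+1}$. Comparing volumes in its row space gives
$$\rho\le15^{\,q^{w'+1}}.$$
Hence $w'\ge\log_q\log n-O(1)$. ∎

## 8 Conclusion

At every fixed width and alphabet size, accurate prediction can be learned in polynomial time from logarithmically many cases. PI submodels, nearly deterministic dependence and weak links need not be excluded. Tests on groups identify enough separators, and a bounded stack of landmarks prevents local errors from accumulating.

The result concerns complexity and is not yet a practical method. The exponent in the running time is of order $q^{3w}$, and the approximation constant is exponential in $q^w$. We have not shown that width $w$ can be retained without hidden variables when the graph is unknown. Whether this is possible, and whether the factor $k^2$ can be reduced to $k$, remain open.

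## References

1. N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.
2. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199:339–355, 1994.
3. R.J. Anderson and F.A.P. Petitcolas. On the limits of steganography. *IEEE J. Selected Areas in Communications*, 16(4):474–481, 1998.
4. S. Arnborg, D.G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a k-tree. *SIAM J. Algebraic and Discrete Methods*, 8(2):277–284, 1987.
5. A. Bhattacharyya, S. Gayen, E. Price, and N.V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. In *Proc. ACM Symposium on Theory of Computing*, 2021.
6. E. Boix-Adserà, G. Bresler, and F. Koehler. Chow-Liu++: optimal prediction-centric learning of tree Ising models. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2021.
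7. G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. *Annals of Statistics*, 48(2):713–737, 2020.
8. A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In *Advances in Neural Information Processing Systems 20*, 2007.
9. C.K. Chow and C.N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Information Theory*, 14(3):462–467, 1968.
10. T. Colcombet. A combinatorial theorem for trees. In *Proc. International Colloquium on Automata, Languages and Programming*, 2007.
11. T. Korhonen, F.V. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. In *Proc. Conf. on Artificial Intelligence and Statistics*, 2024.
12. M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *Proc. 20th Conf. on Uncertainty in Artificial Intelligence*, 2004.
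13. I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72:65–94, 1990.
14. Y. Xiang, J. Hu, N. Cercone, and H. Hamilton. Learning pseudo-independent models: analytical and experimental results. In *Proc. Canadian Conf. on Artificial Intelligence*, 2000.
15. Y. Xiang, S.K.M. Wong, and N. Cercone. Critical remarks on single link search in learning belief networks. In *Proc. 12th Conf. on Uncertainty in Artificial Intelligence*, pages 564–571, 1996.
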